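# Superexponential Learning Coefficients on the Closure of the Restricted Boltzmann Machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the true distribution belongs to a restricted Boltzmann machine with $M$ observable and $N$ hidden units, the learning coefficient is at most $d/2$, where $d=MN+M+N$. We study how large it can be when the true distribution is only a limit of distributions of the machine. The prior is either logistic on the weights and biases, or uniform on the $N$ naive Bayes factors of the machine. Every limit has coefficient at most $d^{(1/2+o(1))d}$. For large $N$ and $4N\le M\le 2^{\gamma N}$, where $\gamma>0$ is an absolute constant, we construct a limit with coefficient at least $d^{\gamma d}$. For large $N$ and $M\ge N^{15}$, we construct a strictly positive limit with coefficient at least $2^{N/9}$.

**2020 Mathematics Subject Classifications:** 62F15, 62R01, 68T07, 14P10

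**Key Words and Phrases:** Learning coefficient, restricted Boltzmann machine, stochastic complexity, generalization error, large weights

## 1. Introduction

The learning coefficient $\lambda$ measures the cost of Bayesian learning: the generalization errors accumulated over $n$ samples add up to about $\lambda\log n$. A regular model with $d$ parameters has $\lambda=d/2$. Watanabe [17] identified $\lambda$ for singular models as a real log canonical threshold. He also showed that $\lambda\le d/2$ whenever the true distribution is realized at an interior parameter where the prior is positive.

For Boltzmann machines, upper bounds were obtained by Yamazaki and Watanabe [18], and exact values for a simplified machine by Aoyagi [2]. In [3], Aoyagi treated the restricted Boltzmann machine with biases. She found the local coefficient $M/2+MN/4$ at zero weights when $M>N$, settled the cases $N=1$ and $M=2$, and gave an upper bound of order $MN$ at every true parameter.

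Two remarks in [3] lead to our question. The first assigns $\lambda=\infty$ to true distributions outside the model, which is correct when the weights and biases are confined to a compact set. The second observes that the machine with one hidden unit becomes the naive Bayesian network of Rusakov and Geiger [15] after a boundary is added, and that the boundary changes $\lambda$. A machine with $N$ hidden units is a normalized product of $N$ such networks [6]. If each factor has the uniform prior, then $\lambda$ is finite on the whole closure of the model. How much of the bound of order $MN$ survives there?

We show that, for large $N$ and $4N\le M\le 2^{\gamma N}$, the best bound valid on the closure is
$$d^{\Theta(d)},\qquad d=MN+M+N$$
(Theorem 2). The same holds for independent logistic priors on the weights and biases. The distribution that gives the lower bound has zeros. Excluding zeros does not restore a polynomial bound: for large $N$ and $M\ge N^{15}$, some strictly positive distribution has $\lambda\ge2^{N/9}$. We know of no earlier example for this model in which $\lambda$ is finite and grows faster than $d$.

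Both examples come from lower bounds on the weights of *every* machine of the given size that approximates the true distribution (Theorem 1). The idea of forcing large weights by a chain of linear relations comes from the work of Håstad [8], Alon and Vũ [1] and Podolskii [14] on threshold functions. The additional difficulty here is that a competing machine may use its hidden units in an entirely different way. We rule this out by two rigidity arguments, one based on counting and one on Hellinger affinity.

Section 2 recalls the Bayesian framework, Section 3 states the results, and Section 4 relates them to other work. The proofs are in the Appendix.

## 2. Learning coefficients and stochastic complexity

Let $q$ be a distribution on a finite set, and let $x^n=(x_1,\dots,x_n)$ be independent samples from it. Let $p(x|w)>0$ be a model with prior $\psi$, and let $p(x|x^n)$ be the posterior mean of $p(x|w)$. With the Kullback function $K(q\|p)=\sum_xq(x)\log(q(x)/p(x))$, the Bayesian generalization error is $B_g(n)=K(q\|p(\cdot|x^n))$. The average stochastic complexity is
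$$F(n)=E\Big[-\log\int\prod_{i=1}^n\frac{p(x_i|w)}{q(x_i)}\,\psi(dw)\Big]=\sum_{k=0}^{n-1}E[B_g(k)].$$

Since there may be no true parameter, we define $\lambda$ by volumes. Put
$$H(w)=\sum_x\big(\sqrt{p(x|w)}-\sqrt{q(x)}\big)^2,\qquad V(\varepsilon)=\psi\{w:H(w)\le\varepsilon\}.$$

Suppose that $\psi$ is the image of the uniform measure on an open cube on which each $p(x|\cdot)$ is a continuous rational function. The sets $\{H\le\varepsilon\}$ then form a bounded semialgebraic family in the cube. By Comte, Lion and Rolin [5], the volume in such a family is a polynomial in globally subanalytic functions of $\varepsilon$ and their logarithms. Expanding these functions in Puiseux series gives two possibilities.

If $q$ is outside the closure of the model, $V$ vanishes near $0$, and we put $\lambda=\infty$. Otherwise
$$V(\varepsilon)\sim C\varepsilon^{\lambda}\big(\log(1/\varepsilon)\big)^{\theta-1}\qquad(\varepsilon\to0)\tag{1}$$
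with $C>0$, a rational number $\lambda=\lambda(q)\ge0$ and a positive integer $\theta$. These are the learning coefficient and its order. They retain their usual meaning:
$$F(n)=\lambda\log n-(\theta-1)\log\log n+O(1).\tag{2}$$
The standard argument for (2) is included in Appendix A.2.1, because $q$ may have zeros. In particular, $\limsup_n nE[B_g(n)]\ge\lambda$.

## 3. Restricted Boltzmann machine

For $x\in\{0,1\}^M$, $y\in\{0,1\}^N$ and $w=(a,b,c)\in\mathbb R^d$, set
$$p(x,y|w)=\frac1{Z(w)}\exp\Big(\sum_{i,j}a_{ij}x_iy_j+\sum_ib_ix_i+\sum_jc_jy_j\Big),\qquad p(x|w)=\sum_yp(x,y|w).$$
Let $\mathcal M$ be the set of distributions $p(x|w)$ on $\{0,1\}^M$, and let $\overline{\mathcal M}$ be its closure. We write $\|a\|=\max|a_{ij}|$, $\operatorname{sp}(t)=\log(1+e^t)$ and $\sigma(t)=e^t/(1+e^t)$. A binary variable has *logit* $t$ if it equals $1$ with probability $\sigma(t)$.

**Definition 1.** Under the *logistic prior* $\psi_1$, the numbers $\sigma(a_{ij}),\sigma(b_i),\sigma(c_j)$ are independent and uniform on $(0,1)$. Under the *naive Bayes prior* $\psi_2$, the machine is written as
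$$p(x|w)\propto\prod_{j=1}^N\Big\{(1-t_j)\prod_{i=1}^Mr_{ij}^{x_i}(1-r_{ij})^{1-x_i}+t_j\prod_{i=1}^Ms_{ij}^{x_i}(1-s_{ij})^{1-x_i}\Big\},$$
and the numbers $r_{ij},s_{ij},t_j$ are independent and uniform on $(0,1)$. With $\hat r=\sigma^{-1}(r)$ and so on, this means
$$a_{ij}=\hat s_{ij}-\hat r_{ij},\qquad b_i=\sum_j\hat r_{ij},\qquad c_j=\hat t_j-\sum_i\big(\operatorname{sp}(\hat s_{ij})-\operatorname{sp}(\hat r_{ij})\big).\tag{3}$$

Both priors satisfy the hypothesis of Section 2. For both, $\lambda(q)\le d/2$ when $q\in\mathcal M$. Our first theorem does not involve a prior.

**Theorem 1.** *There are absolute constants $\gamma>0$ and $N_0$ with the following property. Let $N\ge N_0$. In each of the cases below there is $q\in\overline{\mathcal M}$ such that, for all sufficiently small $\varepsilon>0$ and all $w\in\mathbb R^d$,*
$$H(w)\le\varepsilon\quad\Longrightarrow\quad\|a\|\ge2\Lambda\log(1/\varepsilon).\tag{4}$$

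**Case 1** *$4N\le M\le2^{\gamma N}$ and $\Lambda=d^{\gamma d}$.*

**Case 2** *$M\ge N^{15}$ and $\Lambda=2^{N/9}$. In this case $q$ is strictly positive.*

This is proved in Appendix A.1.

**Theorem 2.** *Let the prior be $\psi_1$ or $\psi_2$.*

**Case 1** *For all $M,N$ and all $q\in\overline{\mathcal M}$, we have $\lambda(q)\le3d(d+1)^{(d+1)/2}$.*

**Case 2** *If $N\ge N_0$ and $4N\le M\le2^{\gamma N}$, some $q\in\overline{\mathcal M}$ has $\lambda(q)\ge d^{\gamma d}$. Hence, uniformly in this range,*
$$\log\sup_{q\in\overline{\mathcal M}}\lambda(q)=\Theta(d\log d).$$

**Case 3** *If $N\ge N_0$ and $M\ge N^{15}$, some strictly positive $q\in\overline{\mathcal M}$ has $\lambda(q)\ge2^{N/9}$. For $M=N^{15}$, this lower bound is $\exp(\Omega(d^{1/16}))$.*

This is proved in Appendix A.2.

**Remark 1.** For $N=1$ and the prior $\psi_2$, the model is a polynomial map on a closed cube of dimension $2M+1$. Since $H\le\sum_x|p(x|w)-q(x)|$, we have $\lambda\le2M+1$ on the entire closure. For a product of several factors this argument fails, because the normalizing constant can tend to zero.

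**Remark 2.** The tails of the prior matter. With independent standard Gaussian priors on the coordinates of $w$, the distributions of Theorem 1 satisfy $\liminf F(n)/(\log n)^2\ge2\Lambda^2$. With independent Cauchy priors, every $q\in\overline{\mathcal M}$ satisfies $F(n)\le\frac d2\log n+O(\log\log n)$. See Appendix A.2.4.

## 4. Discussion

The uniform prior on the full probability simplex gives $F(n)\le(2^M-1)\log n+O(1)$ for every $q$. For large $N$, the coefficient in Case 2 of Theorem 2 is far greater than $2^M$. Thus a machine can approximate the true distribution arbitrarily well and still learn it much more slowly than a table of frequencies does. The bound $d/2$ therefore cannot be used on the closure, for example in criteria such as sBIC [7], without a further assumption. All these statements concern $n\to\infty$ with $M,N,q$ fixed.

Limits of machines are central to approximation theory. The universal approximation results of Le Roux and Bengio [9] and of Montúfar and Ay [11] let weights tend to infinity. Hidden units that respond to a subcube appear in Younes [19] and in Montúfar and Rauh [12], and we use such units too. Theorem 2 shows how expensive a passage to the limit can be for Bayesian estimation.

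The closest earlier result on the weights of these machines that we know is due to Martens, Chattopadhyay, Pitassi and Zemel [10]. They showed that representing the inner product modulo two with a fixed margin requires exponentially many hidden units or exponentially large weights. That result does not place its target in the closure of a small machine, so it does not produce a large finite learning coefficient.

Our upper bound combines the description of the closure of an exponential family [4] with the classical determinant bound for threshold weights [13]. For exponential families without hidden variables, the relation between the size of natural parameters and the faces of the marginal polytope was studied by Straszak and Vishnoi [16].

We have not determined the best constant $\gamma$, the order of growth for strictly positive distributions, or the order of growth when $M\le N$. Both rigidity arguments need more observable units than hidden units.

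## A. Appendix

Constants implied by $O(\cdot)$ are absolute when we count units or gates. Elsewhere they may depend on $M,N,q$, but not on $w$, $\varepsilon$ or $n$.

A *subcube* $C$ is obtained by fixing some binary coordinates. The Hamming distance $\operatorname{dist}(\cdot,C)$ is an affine function. A function of $(x,y)$ is *biaffine* if it lies in the span of $1,x_i,y_j,x_iy_j$. The joint distributions of the machine are the normalized exponentials of biaffine functions. Relabeling the hidden states by a symmetry of $\{0,1\}^N$ changes neither $p(x|w)$ nor $\|a\|$.

We use two elementary facts.

**(F1)** If the images of a family of vectors under a fixed linear map are bounded, the vectors are within $O(1)$ of its kernel.

**(F2)** If an affine function has nonzero coefficients at two coordinates, it takes at least three values on every square of the cube in those two directions. In particular, it is not $\{0,1\}$-valued on any such square.

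### A.1. Proof of Theorem 1

We begin with a linear system whose solution is very large. Its equations involve only tensor products of $0/1$ vectors, which will allow a machine to impose them.

Let
$$f_1=(1,1,0),\qquad f_2=(0,1,1),\qquad f_3=(1,0,1),\qquad f_3'=(1,0,0).$$
For $m\ge3$ and $\alpha\in\{1,2,3\}^m$, put $f_\alpha=f_{\alpha_1}\otimes\dots\otimes f_{\alpha_m}$. These tensors form a basis of $\mathbb R^{3^m}$. Define $f'_\alpha$ by replacing each factor $f_3$ with $f_3'$.

Order the words lexicographically. Let $\mathcal A$ consist of the words ending in $33$, let $\alpha^0$ be its first element, and let $\alpha^-$ denote the predecessor of $\alpha$ in $\mathcal A$.

**Lemma 1.** *The solutions $T$ of*
$$\langle T,f_\beta\rangle=0\quad(\beta\notin\mathcal A),\qquad\langle T,f'_\alpha\rangle=\langle T,f_{\alpha^-}\rangle\quad(\alpha\in\mathcal A\setminus\{\alpha^0\})\tag{5}$$
*form a line, spanned by a tensor $T^*$ with $\langle T^*,f_{\alpha^0}\rangle=-1$. Its largest absolute entry satisfies*
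$$\|T^*\|\ge3^{-m}\,2^{(m-2)3^{m-3}}.$$

*Proof.* Let $k(\alpha)$ be the number of letters $3$ in $\alpha$. From $2f_3'=f_3+f_1-f_2$ we obtain
$$2^{k(\alpha)}f'_\alpha=f_\alpha+\sum_{\beta<\alpha}s_{\alpha\beta}f_\beta,\qquad s_{\alpha\beta}\in\{0,\pm1\}.$$
In the coordinates $X_\alpha=\langle T,f_\alpha\rangle$, the system says that $X$ vanishes off $\mathcal A$ and that
$$X_\alpha=2^{k(\alpha)}X_{\alpha^-}-\sum_{\beta<\alpha}s_{\alpha\beta}X_\beta\qquad(\alpha\in\mathcal A\setminus\{\alpha^0\}).$$
Thus $X_{\alpha^0}$ is free and determines $T$.

If $|X|$ has at least doubled at each earlier step along $\mathcal A$, then $\sum_{\beta<\alpha}|X_\beta|\le2|X_{\alpha^-}|$. Since $k(\alpha)\ge2$, it follows that
$$|X_\alpha|\ge(2^{k(\alpha)}-2)|X_{\alpha^-}|\ge2^{k(\alpha)-1}|X_{\alpha^-}|.$$
By induction this holds at every step. The exponents add up to at least $\sum_{\alpha\in\mathcal A}(k(\alpha)-2)=(m-2)3^{m-3}$. Finally, $|X_\alpha|\le3^m\|T\|$. Q.E.D.

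The next lemma gives distributions that force every approximating machine to use its hidden units in a prescribed way.

**Lemma 2.** *Let $\mathcal C$ be a list of $M-N$ subcubes of $\{0,1\}^N$ that includes the $2N$ half-cubes. Suppose that each member belongs to a partition of $\{0,1\}^N$ into members of $\mathcal C$. Let*
$$g^*=\sum_{C\in\mathcal C}1_C\,\ell_C,\qquad\ell_C\text{ affine},$$
*satisfy $g^*\le0$, and suppose that $Y=\{g^*=0\}$ has at least $\frac{15}{16}2^N$ elements.*

*Name the observable units $x_C$ $(C\in\mathcal C)$ and $u_1,\dots,u_N$, and put $x(y)=(1_C(y))_C$. Let $q$ be the law of $(x(y),u)$, where $y$ is uniform on $Y$ and, given $y$, the $u_j$ are independent with logits $y_j$. Then:*

*(1) $q\in\overline{\mathcal M}$.*

*(2) Consider any sequence of parameters with $H(w)\le\varepsilon\to0$. After passing to a subsequence and relabeling the hidden states by a symmetry of the cube, the function*
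$$g(y)=\log p\big(x(y),u=0,y\,|\,w\big)$$
*is $O(1)$ on $Y$ and at most $\log\varepsilon$ off $Y$.*

*Proof.* (1) Adding a constant to $\ell_C$ for all members of a partition changes $g^*$ only by a constant. In this way we can make each $\ell_C$ positive on $C$. By subtracting a large multiple of $\operatorname{dist}(\cdot,C)$, we also make it negative off $C$.

Now $\sum_Cx_C\ell_C(y)$ is maximal exactly at the pairs $(x(y),y)$ with $y\in Y$. The function $\operatorname{sp}(y_j)$ is affine on $\{0,1\}$, so the exponents
$$t\sum_Cx_C\ell_C(y)+\sum_j\big(u_jy_j-\operatorname{sp}(y_j)\big)$$
are biaffine. The observable marginals of the corresponding machines tend to $q$ as $t\to\infty$.

(2) Pass to a subsequence along which the joint distribution tends to some $\pi$. Its observable marginal is $q$. Let $Y'$ be the support of its hidden marginal.

Given $y'\in Y'$, the observable units are independent under $\pi$. The units of two complementary half-cubes add up to $1$, so both are constant. Hence $y'$ determines the point of $Y$ encoded by the half-cube units. This defines a surjection $\varphi:Y'\to Y$. Let $Y''$ be the set of points that are alone in their fibers. Then $|Y''|+2(|Y|-|Y''|)\le2^N$, and so $|Y''|\ge\frac782^N$.

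Under $w$, the logit of $u_j$ given $y'$ is an affine function of $y'$. For $y'\in Y''$, conditioning $\pi$ on $y'$ is the same as conditioning on the half-cube units, so this logit tends to $\varphi(y')_j$. The set $Y''$ contains more than half of the cube and therefore spans $\mathbb R^N$ affinely. Consequently the logits converge everywhere to an affine map $h=(h_1,\dots,h_N)$, and $h=\varphi$ on $Y''$.

Each $h_j$ is $\{0,1\}$-valued on more than three quarters of the cube. By (F2), it is $0$, $1$, a coordinate, or the complement of a coordinate. Since $h$ is injective on $Y''$, every coordinate occurs. Thus $h$ is a symmetry of the cube.

Fix $y\in Y$. The number $\sigma(y_j)$ is an average, with positive weights, of the numbers $\sigma(h_j(y'))$ over $y'\in\varphi^{-1}(y)$. All these numbers belong to $\{\sigma(0),\sigma(1)\}$, so $h_j(y')=y_j$ throughout the fiber. Hence $\varphi=h$ on $Y'$.

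Relabel so that $h$ is the identity. For $y\in Y$ we then have $e^{g(y)}\to q(x(y),0)>0$. For $y\notin Y$ we have $q(x(y),0)=0$, and therefore $e^{g(y)}\le H(w)\le\varepsilon$. Q.E.D.

#### A.1.1. Case 1: the construction

Fix a small absolute constant $c_0>0$. Let $m_1,m_2$ be the largest integers with $3^{m_1}\le c_0M$ and $3^{m_2}\le c_0N$, and put $m=m_1+m_2$. For large $N$, both are at least $3$.

A matrix $P\in\{0,1\}^{m\times3}$ describes the tensor product $[P]$ of its rows. Write $[P]=R_P\otimes S_P$, where $R_P$ is the product of the first $m_1$ rows and $S_P$ that of the last $m_2$ rows. Let $P_\alpha,P'_\alpha$ describe $f_\alpha,f'_\alpha$. Obtain $P_\alpha^R$ from $P_\alpha$ by setting its last $m_2$ rows to zero, and $P_\alpha^S$ by setting its first $m_1$ rows to zero.

Let $\mathcal T$ consist of the following pairs $(P^1,P^2)$:

* (a) $(P^R_\alpha,P^S_\alpha)$, $(P^S_\alpha,P^R_\alpha)$ and $(P_\alpha,P_\alpha)$, for every word $\alpha$;
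* (b) $(P_\beta,0)$, for $\beta\notin\mathcal A$;
* (c) $(P'_\alpha,P_{\alpha^-})$, for $\alpha\in\mathcal A\setminus\{\alpha^0\}$;
* (d) $(P_{\alpha^0},0)$.

For $e\in\{0,1\}^m$, let $eP$ be $P$ with its $r$th row multiplied by $e_r$ for each $r$. Then $[eP]=e_1\cdots e_m[P]$. By Lemma 1, for pairs in $\mathcal T$,
$$\langle T^*,[eP^1]-[eP^2]\rangle=\begin{cases}-1&\text{for the pair (d) with }e=(1,\dots,1),\\0&\text{otherwise.}\end{cases}\tag{6}$$

*Hidden units.* There is a Boolean circuit with $O(m)$ inputs and gates of fan-in at most two whose possible outputs are exactly the pairs in $\mathcal T$. Its input specifies one of the six forms above and a word. The predecessor is computed by propagating a borrow, and inadmissible inputs are sent to the pair (d).

Add inputs $e_1,\dots,e_m$ and AND gates for the entries of $eP^1,eP^2$. For $\ell=1,2$ and every nonempty word $\kappa$ of length at most $m_2$, add a gate
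$$y^\ell_\kappa=\prod_{r\le|\kappa|}(eP^\ell)_{m_1+r,\kappa_r}.$$
It is computed from one entry of $eP^\ell$ and, if $|\kappa|>1$, the gate of the word obtained by deleting the last letter of $\kappa$.

Assign a hidden unit to each input and each gate. Take four further hidden units, and let $Q$ be the subcube where all four equal $1$. This uses $O(m+3^{m_2})$ units, which is at most $N$ if $c_0,\gamma$ are small and $N$ is large. The other hidden units are unconstrained.

*Subcubes.* Let $\mathcal C$ consist of the following.

* (i) The $2N$ half-cubes.
* (ii) The cube $Q$ and the *violation cubes*. A violation cube is the part of $Q$ where one gate and its inputs have a specified inconsistent assignment. For each of these cubes, also include at most seven subcubes that partition its complement and fix only coordinates that it fixes.
* (iii) Cubes $Q^\ell_\iota$ and $\bar Q^\ell_\iota$, for $\ell=1,2$ and all nonempty words $\iota$ of length at most $m_1$. To define them, put $Q^\ell_\emptyset=Q$. If $\iota$ has length $r$ and $\iota'$ is $\iota$ without its last letter, then $Q^\ell_\iota$ and $\bar Q^\ell_\iota$ are the halves of $Q^\ell_{\iota'}$ where the unit assigned to $(eP^\ell)_{r,\iota_r}$ equals $1$ and $0$, respectively.

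There are $2N+O(m+3^{m_1}+3^{m_2})$ cubes. Since $M-3N\ge M/4$, this is at most $M-N$ for suitable constants. Fill the list with copies of the whole cube. Every member belongs to a partition into members. For (iii), use $Q^\ell_\iota$, the barred cubes of $\iota$ and its nonempty prefixes, and the partition of the complement of $Q$.

Index $T^*$ by pairs $(\iota,\kappa)$ of words of lengths $m_1,m_2$. With $B>2\sum|T^*(\iota,\kappa)|$, put
$$g^*(y)=\sum_{\iota,\kappa}T^*(\iota,\kappa)\big(1_{Q^1_\iota}(y)\,y^1_\kappa-1_{Q^2_\iota}(y)\,y^2_\kappa\big)-B\sum_{C\text{ a violation cube}}1_C(y).$$
This function vanishes off $Q$ and is negative at inconsistent states in $Q$. At consistent states in $Q$ it equals (6). Thus $g^*\le0$, and its zero set contains at least $15/16$ of the cube. Let $q$ be the distribution given by Lemma 2.

#### A.1.2. Case 1: the lower bound

Since $3^m\ge c_0^2MN/9$, Lemma 1 gives $\|T^*\|\ge5d^{\gamma d}=5\Lambda$ for small $\gamma$ and large $N$. Suppose that (4) fails along a sequence $\varepsilon\to0$. Apply Lemma 2 (2) to the corresponding parameters. We have
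$$g(y)=\sum_{C\in\mathcal C}1_C(y)\Big(b_C+\sum_ja(C,y_j)\,y_j\Big)+c\cdot y-\log Z(w),$$
where $a(C,y_j)$ denotes the weight between $x_C$ and $y_j$.

Fix a pair in $\mathcal T$, a circuit input that produces it, and values of the unconstrained units. Let $y(e)\in Q$ be the consistent state determined by $e$. The coefficient of $e_1\cdots e_m$ in the multilinear polynomial $g(y(e))$ is
$$\Delta=\sum_e(-1)^{m-|e|}g(y(e)).$$
By (6) and Lemma 2, we have $\Delta=O(1)$ for the pairs (a)–(c), and $\Delta\le\log\varepsilon+O(1)$ for the pair (d).

We now compute $\Delta$ from the weights. Each hidden unit, and each indicator of type (i) or (ii), depends either on at most one $e_r$ or only on $e_{m_1+1},\dots,e_m$. An indicator of type (iii) depends only on $e_1,\dots,e_{|\iota|}$. A term of $g$ can therefore depend on all the $e_r$ only if it pairs a cube of type (iii) with $|\iota|=m_1$ and a unit $y^{\ell'}_\kappa$ with $|\kappa|=m_2$. Using $1_{\bar Q^\ell_\iota}=1_{Q^\ell_{\iota'}}-1_{Q^\ell_\iota}$, we obtain
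$$\Delta=\sum_{\ell,\ell'=1}^2\langle T_{\ell\ell'},R_{P^\ell}\otimes S_{P^{\ell'}}\rangle,\qquad T_{\ell\ell'}(\iota,\kappa)=a(Q^\ell_\iota,y^{\ell'}_\kappa)-a(\bar Q^\ell_\iota,y^{\ell'}_\kappa).$$

Since the $f_\alpha$ form a basis, the pairs (a) show that $T_{12}$, $T_{21}$ and $T_{11}+T_{22}$ are $O(1)$. The pairs (b) and (c) then show that $T_{11}$ satisfies (5) up to $O(1)$. By (F1) and Lemma 1, $T_{11}=tT^*+O(1)$ for some real $t$. The pair (d) gives $t\ge\log(1/\varepsilon)-O(1)$. Hence
$$2\|a\|\ge\|T_{11}\|\ge5\Lambda\log(1/\varepsilon)-O(1).$$
This contradicts the failure of (4) and proves Case 1. Q.E.D.

#### A.1.3. Case 2: the construction

Here the subcubes lie in the observable layer, one for each hidden unit. Put $L=\lfloor(N-2)/8\rfloor$, and let $x=(s_0,t_0,\dots,s_L,t_L)$ denote $2L+2$ of the observable units.

For $0\le k<L$, abbreviate $(s_k,t_k,s_{k+1},t_{k+1})$ to $(s,t,s',t')$. *Level $k$* consists of the following eight subcubes.

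| Row | Indicator | Indicator modulo affine functions |
|---|---|---|
| 1 | $(1-s)(1-t)s'$ | $sts'-ss'-ts'$ |
| 2 | $st(1-s')$ | $st-sts'$ |
| 3 | $ss'(1-t')$ | $ss'-ss't'$ |
| 4 | $ts'(1-t')$ | $ts'-ts't'$ |
| 5 | $(1-s)(1-s')t'$ | $ss't'-st'-s't'$ |
| 6 | $(1-t)(1-s')t'$ | $ts't'-tt'-s't'$ |
| 7 | $st'$ | $st'$ |
| 8 | $tt'$ | $tt'$ |

Within a level, call the cubes in rows $\{1,2\}$, $\{3,5\}$ and $\{4,6\}$ *partners*. Let $C_1$ and $C_2$ be two further cubes, with indicators $s_0(1-t_0)$ and $s_Lt_L$. Let $C_3,\dots,C_N$ list the cubes of all levels, followed by as many copies of $\{s_L=1\}$ as needed. Put $\delta_j(x)=1-\operatorname{dist}(x,C_j)$.

**Lemma 3.** *(1) If $\sum_jv_j1_{C_j}$ is affine, then $v_2=2^Lv_1$. There is such a vector $v^*$ with all entries positive.*

*(2) An affine function that vanishes at all binary $x$ with $\delta_j(x)=0$ is a multiple of $\delta_j$.*

*(3) If $j\ne j'$ and $C_j,C_{j'}$ are not partners, some binary $x$ has $\delta_j(x)=\delta_{j'}(x)=0$.*

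*Proof.* (1) Each of the monomials $sts',ss',ts',ss't',ts't',st',tt'$ occurs in exactly two indicators, with opposite signs. They cancel precisely when the eight coefficients of the level are equal. The eight indicators add up to $st-2s't'$ modulo affine functions. Cancelling the monomials $s_kt_k$ therefore requires the coefficient $2^kv_1$ on level $k$, and $v_2=2^Lv_1$. These conditions are also sufficient, and they have a positive solution.

(2) The function cannot depend on a variable that is free in $C_j$. Write it as $\beta_0+\sum_i\beta_in_i$, where $n_i$ indicates violation of the $i$th constraint of $C_j$. Violating one constraint at a time gives $\beta_i=-\beta_0$ for every $i$.

(3) Cubes that are not partners are either equal or fix different sets of at most three variables. Thus they conflict in at most two variables. If they conflict in two, satisfy all other constraints and decide one conflict in favor of each cube.

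If they conflict in one variable, one of the cubes fixes a variable that is free in the other. Take a point of the first cube at distance one from the second, and flip that variable.

If they do not conflict, take a common point and flip a variable fixed by both. If there is no such variable, flip one fixed variable of each. Q.E.D.

By Lemma 3 (1), the function
$$E^*(x,y)=\sum_jv_j^*\big(y_j\delta_j(x)-1_{C_j}(x)\big)$$
is biaffine. It is nonpositive, with zero set
$$G=\{(x,y):\ y_j=1\text{ whenever }\delta_j(x)=1,\quad y_j=0\text{ whenever }\delta_j(x)<0\}.$$
Every $x$ occurs in $G$.

Call the other observable units *tags*, and denote them by $z=(z_k)$. Divide them into $N$ blocks of size at least $N^{14}-1$, and let $j(k)$ be the block of tag $k$. Put $\zeta=10^{-3}N^{-3}$. Let $\nu_y$ be the product distribution in which $z_k$ has logit $\zeta y_{j(k)}$, and define
$$q(x,z)=\frac1{|G|}\sum_{y:(x,y)\in G}\nu_y(z).$$
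This distribution is strictly positive. It belongs to $\overline{\mathcal M}$, as the biaffine exponents $tE^*(x,y)+\log\nu_y(z)$ show when $t\to\infty$.

Choose $G_0\subset G$ as follows. First take at most $(2L+3)(N+1)$ points such that every biaffine function vanishing at them vanishes on $G$. Then, for each pair $j\ne j'$ of non-partners, add four points of $G$ that differ only in $y_j,y_{j'}$. These exist by Lemma 3 (3). For large $N$, we have $|G_0|\le3N^2$.

#### A.1.4. Case 2: the lower bound

Let $H(w)\le\varepsilon$, and omit $w$ from the notation. For small $\varepsilon$, positivity of $q$ gives
$$q/2\le p\le2q,\qquad\log p=\log q+O(\sqrt\varepsilon)\tag{7}$$
on the observable states. Let $a_k\in\mathbb R^N$ be the row of weights of tag $k$. Given a hidden state $y'$, the tags have a product law $\mu_{y'}$ with logits $h_k(y')=b_k+a_k\cdot y'$.

**Step 1.** *There are a tag configuration $z^0$ and hidden states $\varphi_\tau$, for $\tau=(x,y)\in G_0$, such that*
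$$\log p(x,z^0,\varphi_\tau)=O(1),\tag{8}$$
$$\#\{k:|h_k(\varphi_\tau)-\zeta y_{j(k)}|\ge\rho\}\le160N/\rho^2\qquad(0<\rho\le1).\tag{9}$$

Fix $\tau=(x,y)$. For each $z$, let $\varphi(z)$ maximize $p(x,z,\cdot)$. By (7),
$$p(x,z,\varphi(z))\ge2^{-N-1}\nu_y(z)/|G|.\tag{10}$$
Also $p(x,z,y')=p(x,y')\mu_{y'}(z)$ and $p(x,y')\le2q(x)\le2^{N+1}/|G|$. Hence $\nu_y(z)\le4^{N+1}\mu_{\varphi(z)}(z)$.

Let $J(y')=\sum_z\sqrt{\nu_y(z)\mu_{y'}(z)}$ be the Hellinger affinity. The last inequality gives $\nu_y\{\varphi=y'\}\le2^{N+1}J(y')$. Summing over hidden states, we obtain
$$\nu_y\{z:J(\varphi(z))<e^{-2N}\}\le2(4/e^2)^N.$$

The quantity $-\log J(y')$ is the sum over tags of
$$\tfrac12\big(\operatorname{sp}(s)+\operatorname{sp}(t)\big)-\operatorname{sp}\big(\tfrac{s+t}2\big),\qquad s=\zeta y_{j(k)},\quad t=h_k(y').$$
Each term is nonnegative and increases as $t$ moves away from $s$. Since $\operatorname{sp}''\ge1/10$ on $[-2,2]$, the term is at least $\rho^2/80$ when $|t-s|\ge\rho$ and $\rho\le1$. Thus $J(\varphi(z))\ge e^{-2N}$ implies (9) for $\varphi(z)$.

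To find one $z^0$ that serves all $\tau$, take independent uniform variables $U_k$ on $(0,1)$ and set
$$z_k^0=1[U_k\le\tfrac12],\qquad z_k^\tau=1[U_k\le\sigma(\zeta y_{j(k)})].$$
Then $z^\tau$ has law $\nu_y$. Let $\varphi_\tau$ be the maximizer $\varphi(z^\tau)$ associated with $\tau$.

Given $z^\tau$, each $z_k^0$ differs from $z_k^\tau$ with probability at most $\zeta/2$. When (9) holds, at most $160N$ tags have $|h_k(\varphi_\tau)|>2$, and this set of tags is determined by $z^\tau$. Consider the event that, for some $\tau$, either (9) fails or $z^0$ differs from $z^\tau$ on this set. Its probability is at most
$$3N^2\big(2(4/e^2)^N+80N\zeta\big)<1$$
for large $N$. Choose an outcome outside this event. Then $p(x,z^0,\varphi_\tau)\ge e^{-2M}p(x,z^\tau,\varphi_\tau)$, and (8) follows from (10).

**Step 2.** *The states $\varphi_\tau$ depend affinely on $y$.*

Put $\eta=1/(10N^2)$. Call tag $k$ *good* if $|h_k(\varphi_\tau)-\zeta y_{j(k)}|<\zeta\eta$ for all $\tau=(x,y)\in G_0$. By (9), only $O(N^{13})$ tags are not good. For large $N$, every block therefore contains at least $N+1$ good tags.

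Choose one good tag $k_j$ in each block, and let $A$ be the matrix with rows $a_{k_j}/\zeta$. Writing $y_\tau$ for the second component of $\tau$, we have
$$\big|A(\varphi_\tau-\varphi_{\tau'})-(y_\tau-y_{\tau'})\big|_\infty\le2\eta\qquad(\tau,\tau'\in G_0).$$
For each $j$, choose $\tau,\tau'\in G_0$ with $y_\tau-y_{\tau'}=\mathbf e_j$, and let $\varphi_\tau-\varphi_{\tau'}$ be the $j$th column of a matrix $D$. Its entries lie in $\{0,\pm1\}$. In the operator norm induced by $|\cdot|_\infty$, the matrix $AD$ is within $2N\eta\le1/2$ of the identity. Thus $A$ and $D$ are invertible, and $A^{-1}=D(AD)^{-1}$ has norm at most $2N$.

Fix $\tau_0\in G_0$ and put $\Phi(y)=\varphi_{\tau_0}+D(y-y_{\tau_0})$. Then
$$|\varphi_\tau-\Phi(y_\tau)|_\infty\le2N(2\eta+2N\eta)<1.$$
Both vectors are integral, so $\varphi_\tau=\Phi(y_\tau)$ on $G_0$.

Apply (F2) to the squares in $G_0$. It shows that two nonzero entries in a row of $D$ can occur only in the columns of two partners. Since $D$ is invertible, a permutation of the hidden units makes it block diagonal, with a $2\times2$ block for each pair of partners and $1\times1$ blocks elsewhere. The entries of $D^{-1}$ consequently have absolute value at most $1$. The cube $C_1$ has no partner, so its block is $D_{11}=\pm1$.

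If $k$ is a good tag in block $1$, then $a_kD$ is within $2\zeta\eta$ of $\zeta\mathbf e_1$ in each entry. Hence $a_k$ is within $4\zeta\eta$ of $\pm\zeta\mathbf e_1$ in each entry. In particular,
$$|a_{k1}|\ge\zeta/2,\qquad|a_k|_2\le2\zeta.\tag{11}$$

**Step 3.** *The machine inherits the doubling relation.*

Let $I_i(x)$ be the logit of hidden unit $i$ given $(x,z^0)$. Extend $\log p(x,z^0,y')$ affinely to real $y'$. Then
$$\log p(x,z^0,\Phi(y))=\beta(x)+\sum_jy_j\ell_j(x),\qquad\ell_j=\sum_iD_{ij}I_i,$$
with $\beta$ and $\ell_j$ affine. By (8) and Step 2, this biaffine function is $O(1)$ on $G_0$. By (F1), it is within $O(1)$ of a biaffine function $\beta^0+\sum_jy_j\ell_j^0$ that vanishes on $G$.

When $\delta_j(x)=0$, the coordinate $y_j$ can be changed without leaving $G$, so $\ell_j^0(x)=0$. Lemma 3 (2) gives $\ell^0_j=v_j\delta_j$ for some $v_j$. On $G$ we have $y_j\delta_j(x)=1_{C_j}(x)$, and every $x$ occurs in $G$. Hence $\sum_jv_j1_{C_j}=-\beta^0$ is affine, and $v_2=2^Lv_1$.

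The coefficient of $s_L$ in $\ell_2$ is $v_2+O(1)$, and it is a signed sum of at most two weights. Also $\ell_1=\pm I_1$. Therefore, for a fixed $x\in C_1$,
$$2\|a\|\ge2^L|I_1(x)|-O(1).\tag{12}$$

**Step 4.** *The logit $I_1(x)$ is large.*

Since $x\in C_1$, every $(x,y)\in G$ has $y_1=1$. Under $q(\cdot|x)$, the tags of block $1$ are therefore independent of one another and of the remaining tags. The mixed second difference of $\log q$ at $(x,z^0)$ in two such tags $k\ne l$ is zero.

We calculate the same difference for $\log p$ by the substitution underlying Theorem 1 of [3]. For real $I,s,t$,
$$\operatorname{sp}(I+s+t)-\operatorname{sp}(I+s)-\operatorname{sp}(I+t)+\operatorname{sp}(I)=\log\big(1+r(I,s)r(I,t)\big),$$
where
$$r(I,s)=\frac{e^{I/2}(e^s-1)}{1+e^{I+s}}=\frac{\sinh(s/2)}{\cosh((I+s)/2)}.$$
Put $r_{ki}=r\big(I_i(x),(1-2z_k^0)a_{ki}\big)$ and $r_k=(r_{ki})_i$. By (7),
$$\sum_{i=1}^N\log(1+r_{ki}r_{li})=O(\sqrt\varepsilon).\tag{13}$$
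For good tags in block $1$, (11) gives
$$\tfrac\zeta4e^{-(|I_1(x)|+1)/2}\le|r_k|_2\le2\zeta.\tag{14}$$

Take $N+1$ such tags. The Gram matrix of the unit vectors $r_k/|r_k|_2\in\mathbb R^N$ is singular, so it is not strictly diagonally dominant. Thus some $k\ne l$ satisfy $|\langle r_k,r_l\rangle|\ge|r_k|_2|r_l|_2/N$.

Since $|\log(1+t)-t|\le t^2$ for $|t|\le1/2$, the absolute value of the left side of (13) is at least
$$\frac{|r_k|_2|r_l|_2}N-|r_k|_2^2|r_l|_2^2\ge\frac{|r_k|_2|r_l|_2}{2N}.$$
With (14), this gives $e^{-|I_1(x)|}=O(\sqrt\varepsilon)$. By (12),
$$\|a\|\ge2^{L-2}\log(1/\varepsilon)-O(1).$$
For large $N$ we have $2^{L-2}>2\cdot2^{N/9}$, so (4) holds for all small $\varepsilon$. This proves Case 2. Q.E.D.

### A.2. Proof of Theorem 2

#### A.2.1. Volume and stochastic complexity

We first show that, for any prior and all large $n$,
$$-\log\int e^{-nH(w)/2}\psi(dw)-O(1)\le F(n)\le-\log V(1/n)+O(1).\tag{15}$$

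Write $K(q\|p)=\sum_x\big(q\log(q/p)-q+p\big)$. A term with $q(x)=0$ equals $p(x)$, and the other terms are $O((p(x)-q(x))^2)$ near $q$. Hence $K(q\|p(\cdot|w))=O(H(w))$ when $H(w)$ is small. Restrict the integral defining $F(n)$ to $\{H\le1/n\}$ and apply Jensen's inequality. This gives the upper bound.

Let $\hat q$ be the empirical distribution. The Kullback function dominates the squared Hellinger distance, so $H(w)\le2K(\hat q\|p)+2K(\hat q\|q)$. Thus
$$\frac1n\sum_i\log\frac{q(x_i)}{p(x_i|w)}=K(\hat q\|p)-K(\hat q\|q)\ge\frac{H(w)}2-2K(\hat q\|q).$$
Comparison with the chi-square divergence gives $nE[K(\hat q\|q)]\le2^M$. This proves the lower bound.

Under (1), we have $V(2t/n)=O\big((1+t)^\lambda V(1/n)\big)$ uniformly in $t>0$. Hence
$$\int e^{-nH/2}\,d\psi=\int_0^\infty e^{-t}V(2t/n)\,dt=O(V(1/n)),$$
and (2) follows from (15).

#### A.2.2. Cases 2 and 3

**Lemma 4.** *For $\psi=\psi_1$ or $\psi_2$ there is $c_1>0$, depending only on $M,N$, such that for all $R>0$, $w\in\mathbb R^d$ and $0<\rho\le1$,*
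$$\psi\{\|a\|\ge R\}\le4MNe^{-R/2},\qquad\psi\{w':|w'-w|_\infty\le\rho\}\ge c_1\rho^{2d}e^{-2|w|_1}.$$

*Proof.* The logistic density lies between $e^{-|t|}/4$ and $e^{-|t|}$. This proves both claims for $\psi_1$.

For $\psi_2$, the inequality $\|a\|\ge R$ forces one of the $2MN$ logistic variables $\hat r_{ij},\hat s_{ij}$ to have absolute value at least $R/2$. This gives the first claim.

For the second, take $\hat r_{ij}=b_i/N$ and $\hat s_{ij}=b_i/N+a_{ij}$, and solve (3) for $\hat t_j$. Since $\operatorname{sp}$ is $1$-Lipschitz, this preimage of $w$ has $\ell_1$ norm at most $2|w|_1$. The map (3) is Lipschitz, and its domain has dimension $N(2M+1)\le2d$. Integrating the logistic density over a ball of radius proportional to $\rho$ about the preimage gives the claim. Q.E.D.

If $q$ satisfies (4), Lemma 4 gives $V(\varepsilon)\le4MN\varepsilon^\Lambda$ for small $\varepsilon$. Hence $\lambda(q)\ge\Lambda$. The lower bounds in Cases 2 and 3 now follow from Theorem 1.

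#### A.2.3. Case 1

Let $q\in\overline{\mathcal M}$. By compactness, $q$ is the marginal of a limit $\pi$ of joint distributions $p(x,y|w_k)$. Let $\Omega$ be the support of $\pi$.

The restrictions of biaffine functions to $\Omega$ form a closed linear space. Thus some biaffine $E_0$ equals $\log\pi$ on $\Omega$. The biaffine functions $\log p(\cdot,\cdot|w_k)-E_0$ tend to $0$ on $\Omega$ and to $-\infty$ elsewhere. After a biaffine correction that tends to zero, they vanish on $\Omega$. Hence the polyhedron
$$\{E\text{ biaffine}:E=0\text{ on }\Omega,\ E\le-1\text{ off }\Omega\}\subset\mathbb R^{d+1}$$
is nonempty.

This polyhedron contains no line, so it has a vertex $E_1$. The coefficients of $E_1$ solve a nonsingular system of order $d+1$ with a $0/1$ matrix and right sides in $\{0,-1\}$. By Cramer's rule and Hadamard's inequality, their absolute values are at most $W=(d+1)^{(d+1)/2}$.

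Let $w(t)$ be the parameter with exponent $E_0+tE_1$. Then
$$|w(t)|_1\le dWt+O(1),\qquad H(w(t))=O(e^{-t}).$$
Changing each parameter by at most $e^{-t/2}$ multiplies every probability by $1+O(e^{-t/2})$. Therefore
$$H(w')=O(e^{-t})\quad\text{whenever}\quad|w'-w(t)|_\infty\le e^{-t/2}.\tag{16}$$
By Lemma 4, there are constants $C,c_2>0$ with $V(Ce^{-t})\ge c_2e^{-(d+2dW)t}$ for large $t$. Thus $\lambda(q)\le d+2dW\le3dW$. This proves Case 1 and completes the proof of Theorem 2. Q.E.D.

#### A.2.4. Gaussian and Cauchy priors

For the standard Gaussian prior, $\psi\{\|a\|\ge R\}\le2MNe^{-R^2/2}$. If (4) holds, then for each fixed $0<\delta<1$ and large $n$,
$$\int e^{-nH/2}\,d\psi\le V(n^{-1+\delta})+e^{-n^\delta/2}\le2MNe^{-2\Lambda^2(1-\delta)^2(\log n)^2}+e^{-n^\delta/2}.$$
The first claim of Remark 2 follows from (15) by letting $\delta\to0$.

For the Cauchy prior, the density on the ball in (16) is at least a constant times $t^{-2d}$. Taking $t=\log n+O(1)$ shows that $V(1/n)$ is at least a constant times $n^{-d/2}(\log n)^{-2d}$. The second claim follows from (15). Q.E.D.
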